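# A SHORT PROOF OF THE ALMOST SURE CONVERGENCE OF NEAREST NEIGHBOR REGRESSION ESTIMATES WITH BOUNDED RESPONSE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_n(x)=\sum_{i=1}^n W_{ni}(x)Y_i$ estimate the regression function $m$ of a bounded response $Y$ on a vector $X\in R^d$ of arbitrary distribution, from an iid. sample. Suppose that the weights, almost surely and asymptotically, sum to one, have bounded absolute sum, are carried by the $k$ nearest neighbors, and give little mass to any $\varepsilon k$ observations when $\varepsilon$ is small. Here $k/n\to0$, $k/\log n\to\infty$, and ties are broken by index. We give a short elementary proof that $m_n(X)\to m(X)$ a.s. This contains a theorem of Chen Xiru (1985) and shows that his condition on the squares of the weights can be omitted.

## § 1. The main result

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector $(X,Y)$ in $R^d\times R^1$, independent also of $(X,Y)$. Write $F$ for the distribution of $X$. The regression function $m(x)=E(Y\mid X=x)$ is estimated by

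$$m_n(x)=\sum_{i=1}^n W_{ni}(x)Y_i,$$

where each $W_{ni}(x)$ is a real Borel function of $x,X_1,\dots,X_n$.

Fix any norm on $R^d$, and integers $k=k_n$ with

$$1\le k\le n,\qquad k/n\to0,\qquad k/\log n\to\infty. \tag{1}$$

Arrange the pairs $(\|X_i-x\|,i)$, $i\le n$, in increasing lexicographic order, and let $R_1,\dots,R_n$ be their indices in that order. Thus $I_n(x)=\{R_1,\dots,R_k\}$ indexes the $k$ nearest neighbors of $x$. Put $w_i=W_{ni}(X)$, $L_n=\sum_{i=1}^n|w_i|$, and

$$C(\varepsilon)=\limsup_{n\to\infty}\ \max\Big\{\sum_{i\in I}|w_i|:\ I\subset\{1,\dots,n\},\ \#I\le\varepsilon k\Big\}. \tag{2}$$

**Theorem 1.** *Let $Y$ be bounded, let (1) hold, and assume that*

$$\lim_{n\to\infty}\sum_{i=1}^n w_i=1,\qquad L:=\limsup_{n\to\infty}L_n<\infty,\quad\text{a.s.}, \tag{3}$$

$$\lim_{n\to\infty}\sum_{i\notin I_n(X)}|w_i|=0,\quad\text{a.s.}, \tag{4}$$

$$\lim_{\varepsilon\to0}C(\varepsilon)=0,\quad\text{a.s.} \tag{5}$$

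*Then*

$$\lim_{n\to\infty}m_n(X)=m(X),\quad\text{a.s.} \tag{6}$$

Chen [1], improving a result of Devroye [2], proved this with $\sup_n$ in place of $\limsup_n$ in (2), and with the further hypothesis $\sum_{i\in I_n(X)}w_i^2=o(1/\log n)$ a.s. Theorem 1 therefore contains both his Theorem 1 and the version for signed weights in his Remark 1.

The main difficulty is that spheres may have positive probability. The proof in [1] treats atoms separately and then distinguishes three cases, the last of which needs a conditional analysis of the observations on a sphere. It also quotes a moment inequality, a binomial tail inequality and the Lebesgue–Besicovitch density theorem. Here all the cases are replaced by one observation. If $X_i$ is tested against a closed ball about $x$ for $i\le j$, and against the open ball of the same radius for $i>j$, then the indices that pass form an initial segment of $R_1,\dots,R_n$, and the tests are independent. Beyond basic measure theory and probability, we quote only Lusin's theorem.

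The closest device known to us is that of Chaudhuri and Dasgupta [3]. They interpolate between open and closed balls by means of auxiliary uniform variables, and then condition on the $(k+1)$-th neighbor. Our interpolation uses the index itself and needs neither step. The other ingredients are classical, and their short proofs are included. Balls of prescribed mass are used in [1] and [3]. The exponential bounds follow Chernoff [4] and Hoeffding [5]. Lemma 1 is the maximal inequality that comes from Besicovitch's covering argument (see [6]), and combining it with Lusin's theorem follows the usual route to differentiation theorems.

**Remark 1.** The omitted hypothesis does not follow from the others. Let $a_n=(\log(n+2))^{-1/4}$. Give weight $(1-a_n)/k$ to each index in $I_n(x)$, and additional weight $a_n$ to $R_1$. Then (3)–(5) hold, even with $\sup_n$ in (2), but $(\log n)\sum w_i^2\ge a_n^2\log n\to\infty$.

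## § 2. First part of the proof

By scaling, assume $|Y|\le1$, and take a Borel version of $m$ with $|m|\le1$. By (1), $\sum_n q^{k_n}<\infty$ whenever $0<q<1$. This justifies both uses of the Borel–Cantelli lemma below.

Fix $\varepsilon>0$ and set

$$A_x=\{y:|m(y)-m(x)|>\varepsilon\},\qquad N_n(x)=\#\{i\in I_n(x):X_i\in A_x\}.$$

In § 3 we show that

$$P\big(N_n(X)\le\varepsilon k\text{ for all large }n\big)=1. \tag{7}$$

Here we deduce the theorem from (7). Let

$$D_n=\{i\le n:\ X_i\notin A_X,\ |w_i|\le L_n/(\varepsilon k)\}.$$

Then

$$m_n(X)-m(X)\sum_{i=1}^n w_i=J_{1n}+J_{2n}+J_{3n}, \tag{8}$$

where

$$J_{1n}=\sum_{i\in D_n}w_i\big(Y_i-m(X_i)\big),\quad J_{2n}=\sum_{i\in D_n}w_i\big(m(X_i)-m(X)\big),\quad J_{3n}=\sum_{i\notin D_n}w_i\big(Y_i-m(X)\big).$$

The definition of $D_n$ gives $|J_{2n}|\le\varepsilon L_n$.

An index outside $D_n$ lies outside $I_n(X)$, or is counted by $N_n(X)$, or is one of the at most $\varepsilon k$ indices with $|w_i|>L_n/(\varepsilon k)$. Hence (2), (4) and (7) give $\limsup_n|J_{3n}|\le4C(\varepsilon)$ a.s.

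For $J_{1n}$, let $P'$ and $E'$ denote probability and expectation given $X,X_1,\dots,X_n$. Under $P'$ the weights and $D_n$ are fixed, and the variables $\xi_i=Y_i-m(X_i)$ are independent, centered and bounded by 2. By convexity, $E'e^{s\xi_i}\le\cosh 2s\le e^{2s^2}$ for real $s$. Also $\sum_{i\in D_n}w_i^2\le L_n^2/(\varepsilon k)$. Markov's inequality, applied to $\exp(\pm tJ_{1n}/L_n)$ with $t=\varepsilon^2k/4$, therefore gives

$$P'(|J_{1n}|>\varepsilon L_n)\le2\exp\Big(-t\varepsilon+\frac{2t^2}{\varepsilon k}\Big)=2e^{-\varepsilon^3k/8}.$$

(If $L_n=0$, the left side is zero.) Taking expectations and applying the Borel–Cantelli lemma, we get $|J_{1n}|\le\varepsilon L_n$ for all large $n$, a.s.

By (3), (8) and these three bounds,

$$\limsup_{n\to\infty}|m_n(X)-m(X)|\le2\varepsilon L+4C(\varepsilon),\quad\text{a.s.}$$

Letting $\varepsilon\to0$ along a sequence and using (5), we obtain (6).

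## § 3. Second part of the proof

It remains to prove (7). Write $S(x,r)$ and $\bar S(x,r)$ for the open and closed balls with center $x$ and radius $r$, so that $S(x,0)=\emptyset$ and $\bar S(x,0)=\{x\}$.

**Lemma 1.** *Let $G$ be a Borel set and $\delta>0$. Call an open ball $S$ of positive rational radius heavy if $F(G\cap S)\ge\delta F(S)$. Then the set $H$ of centers of heavy balls satisfies $F(H)\le3^dF(G)/\delta$.*

*Proof.* Enumerate the positive rationals. Consider only the heavy balls whose radius is among the first $p$ of them and whose center has norm at most $p$, and let $H_p$ be the set of their centers. The sets $H_p$ are Borel by Fubini's theorem and increase to $H$, so it suffices to bound $F(H_p)$.

Among these balls, repeatedly choose one of largest radius whose center is not yet covered. The chosen radii do not increase, so no chosen ball contains the center of another. The chosen centers are thus bounded and uniformly separated, and the process stops with finitely many balls $S_1,\dots,S_l$ covering $H_p$.

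Suppose that $z$ lies in two of them, with centers $z+u$ and $z+v$, where $\|v\|\le\|u\|$. Then $\|u\|<\|u-v\|$, so $v\ne0$, and

$$\|u\|<\|u-v\|\le\|u\|-\|v\|+\|v\|\,\Big\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Big\|.$$

The unit vectors pointing from $z$ to the centers of the balls containing it are therefore more than 1 apart. The open balls of radius $1/2$ about these vectors are disjoint and lie in $S(0,3/2)$. Comparing volumes, we see that no point lies in more than $3^d$ of the $S_a$. Hence

$$\delta F(H_p)\le\delta\sum_a F(S_a)\le\sum_a F(G\cap S_a)\le3^dF(G).\qquad\square$$

**Lemma 2.** *Let $x\in R^d$, let $r,\varepsilon>0$, and let $A$ be a Borel set such that*

$$F(A\cap B)\le\frac{\varepsilon}{6}F(B) \tag{9}$$

*for every $B=S(x,t)$ with $t\in(0,r)$ rational. If $nF(S(x,r))>2k$, then*

$$P\big(\#\{i\in I_n(x):X_i\in A\}>\varepsilon k\big)\le(2/e)^k+(\sqrt e/2)^{\varepsilon k}.$$

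*Proof.* By monotone limits, (9) holds for all open and closed balls about $x$ with radius in $[0,r)$. Let $\rho\ge0$ be the least radius with $nF(\bar S(x,\rho))\ge2k$. Then $\rho<r$ and $nF(S(x,\rho))\le2k$. For $0\le j\le n$ put

$$B_i=\bar S(x,\rho)\ \text{ if } i\le j,\qquad B_i=S(x,\rho)\ \text{ if } i>j.$$

As $j$ runs from $0$ to $n$, the sum $\sum_{i=1}^nF(B_i)$ passes from at most $2k$ to at least $2k$ in steps of at most 1. Fix a $j$ for which it lies in $[2k,3k]$, and define

$$U=\#\{i\le n:X_i\in B_i\},\qquad V=\#\{i\le n:X_i\in A\cap B_i\}.$$

Then $EU\ge2k$, and $EV\le\varepsilon k/2$ by (9).

Now $X_i\in B_i$ exactly when $(\|X_i-x\|,i)\le(\rho,j)$ lexicographically. So the indices counted by $U$ are $R_1,\dots,R_U$. If $U\ge k$, they include $I_n(x)$, and at most $V$ of the $k$ nearest neighbors lie in $A$. The probability in question is therefore at most $P(U<k)+P(V>\varepsilon k)$.

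Since the $B_i$ are not random, $U$ and $V$ are sums of independent indicators. From $1+u\le e^u$, any such sum $Z$ satisfies $Es^Z\le e^{(s-1)EZ}$ for $s>0$. Consequently

$$P(U<k)\le2^kE2^{-U}\le(2/e)^k,\qquad P(V>\varepsilon k)\le2^{-\varepsilon k}E2^V\le(\sqrt e/2)^{\varepsilon k}.\qquad\square$$

We can now prove (7). Let $\eta>0$. By Lusin's theorem there is a closed set $K$ with $F(K^c)\le\eta$ such that the restriction of $m$ to $K$ is continuous. Let $H$ be the set of Lemma 1 for $G=K^c$ and $\delta=\varepsilon/6$.

Fix $x\in K\setminus H$. By continuity on $K$, there is a rational $r>0$ with $A_x\cap S(x,r)\subset K^c$. Since $x\notin H$, for every rational $t\in(0,r]$ we have

$$F(A_x\cap S(x,t))\le F(K^c\cap S(x,t))<\frac{\varepsilon}{6}F(S(x,t)).$$

In particular $F(S(x,r))>0$. As $k/n\to0$, Lemma 2 applies to $A_x$ for all large $n$. Both $2/e$ and $\sqrt e/2$ are less than 1, so the Borel–Cantelli lemma gives $N_n(x)\le\varepsilon k$ for all large $n$, a.s.

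Since $X$ is independent of the sample, Fubini's theorem shows that the probability in (7) is at least

$$F(K\setminus H)\ge1-\eta-6\cdot3^d\eta/\varepsilon.$$

Letting $\eta\to0$ proves (7), and with it Theorem 1. $\square$

## References

[1] Chen Xiru, Almost sure convergence of nonparametric regression estimates, *Chin. Ann. of Math.*, **6B**: 1 (1985).

[2] Devroye, L., On the almost everywhere convergence of nonparametric regression function estimates, *Ann. Statist.*, **9** (1981), 1310–1319.

[3] Chaudhuri, K. & Dasgupta, S., Rates of convergence for nearest neighbor classification, arXiv:1407.0067 (2014).

[4] Chernoff, H., A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, *Ann. Math. Statist.*, **23** (1952), 493–507.

[5] Hoeffding, W., Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.

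[6] Aldaz, J. M., Kissing numbers and the centered maximal operator, arXiv:1811.10478 (2018).
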